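\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Qh}{\widehat Q}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\db}{\bar\partial}
\newcommand{\Lloc}{L^1_{\rm loc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\medskip\noindent\underline{\sc #1}:\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{\Large\bf Universality at Almost Every Point for\\ Complex Random Matrix Models with a Measurable Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the microscopic large-$N$ limit at strong non-hermiticity of $N$ complex eigenvalues with joint density proportional to $|\Delta_N(z)|^2\prod_i e^{-NQ(z_i)}$. The potential $Q$ is only assumed to be measurable, finite on a set of positive area, and bounded below by $(2+\eps)\log(1+|z|)-C$. We prove that the spectral density, divided by $N$, converges almost everywhere. At almost every point where the limit is positive, the kernel, the correlation functions and the products of equally many characteristic polynomials and their conjugates take the Ginibre form. For continuous $Q$ this determines the limit law of the nearest neighbour spacing. On open sets where $Q$ equals its subharmonic envelope, Ginibre statistics occur on a given scale if and only if the equilibrium measure is asymptotically uniform on that scale, and every atomless blow-up of the measure leads to a Bergman kernel. In particular, for each $\alpha<1$ there is a $C^{1,\alpha}$ potential for which Ginibre statistics occur nowhere in the droplet.
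\end{abstract}

\section{Introduction}

Matrix models with complex eigenvalues are used to describe dissipative quantum chaos, QCD with a chemical potential, Laplacian growth and electrons in a strong magnetic field. In many applications the weight function is chosen for convenience. The choice is justified by universality: correlations on the scale of the mean spacing should not depend on it.

Akemann and Vernizzi \cite{AV} wrote the average of any product of characteristic polynomials of such a model as a determinant. Their formula asks nothing of the weight beyond the existence of orthogonal polynomials. They evaluated it for Gaussian weights at strong non-hermiticity, where the eigenvalues fill a two-dimensional droplet with spacing $N^{-1/2}$. For equally many characteristic polynomials and conjugates they found a determinant of Ginibre kernels \cite{Gin}, and they asked whether this limit is universal.

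For smooth potentials the answer is known to be positive. Ameur, Hedenmalm and Makarov \cite{AHM} and Berman \cite{Ber} obtained the Ginibre kernel in the bulk. Berman's theorem, which holds in any complex dimension, has the weakest hypothesis that we know of. It gives universality at almost every bulk point when the potential has a locally Lipschitz gradient. The edge was treated by Hedenmalm and Wennman \cite{HW}, and isolated zeros of the density by Ameur and Seo \cite{AS}. For subharmonic weights with a doubling Laplacian there are estimates of the kernel up to constant factors \cite{Christ,MMO}. Correlations of characteristic polynomials have been evaluated for the Ginibre ensemble \cite{WW,DS} and for independent entries \cite{Af}. On the real line, rough measures have been studied in depth. There are almost everywhere results by M\'at\'e, Nevai and Totik \cite{MNT,Tot}, the comparison method of Lubinsky \cite{Lub}, and necessary and sufficient conditions in terms of tangent measures by Eichinger, Luki\'c and Woracek \cite{ELW}.

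In this article we remove all smoothness and continuity assumptions in the plane. Ginibre universality holds for every measurable potential that confines the eigenvalues, at almost every point where the limiting density is positive. For example, the Ginibre ensemble conditioned to have its whole spectrum in a Cantor set of positive area keeps its local statistics at almost every point of that set inside the unit disc. We also determine when universality fails, on open sets where the potential equals its subharmonic envelope. There the deciding property is the local uniformity of the equilibrium measure, as in \cite{ELW} on the line.

As in \cite{Ber,Lub}, we bound the kernel from both sides through its extremal property. Each of the usual bounds breaks down for a rough potential. The upper bound uses a disc on which the weight is bounded below, and there may be no such disc. We replace it by an iteration over all scales between $N^{-1/2}$ and $1$, in the spirit of the growth lemma of Landis \cite{Lan}. The lower bound uses H\"ormander's $\db$-estimate, which needs a positive Laplacian on the support of the data. Here the Laplacian is only a measure and may vanish on a dense open set. We use instead the Schr\"odinger operator form of the estimate \cite{Christ,Bo} together with a Hardy inequality, which requires mass in one fixed disc only.

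Section \ref{main} contains the definitions, the main theorem and its proof. Section \ref{appl} applies it to characteristic polynomials and to spacings. The necessary and sufficient condition is proved in Section \ref{crit}, and Section \ref{ex} gives explicit examples.

\section{The microscopic large-$N$ limit for a measurable potential}\label{main}

\subsection{Definitions and result}

The model is defined by the partition function
\begin{equation}\label{Z}
{\cal Z}_N=\int_{\C^N}\prod_{i=1}^N\big(d^2z_i\,w(z_i)\big)\,|\Delta_N(z)|^2,\qquad w=e^{-NQ},
\end{equation}
where $\Delta_N$ is the Vandermonde determinant. It describes the eigenvalues of random normal matrices. By the Schur decomposition it also describes complex matrices $J$ with weight $e^{-N{\rm tr}JJ^\dagger}\prod_ie^{N|z_i|^2-NQ(z_i)}$. Our only assumption is that $Q:\C\to\mathbb R\cup\{+\infty\}$ is measurable, is finite on a set of positive area, and satisfies
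\begin{equation}\label{growth}
Q(z)\ \ge\ (2+\eps_0)\log(1+|z|)-C_0
\end{equation}
for some $\eps_0>0$ and $C_0$. The value $+\infty$ allows any measurable domain of integration.

Let $P_k$ be the orthonormal polynomials for $w$, and $h_k$ the squared norms of the monic ones. We take $n=N+L$ with $L\ge0$ fixed and $N$ large. The bare kernel and its extremal property are
\begin{equation}\label{extr}
\ka_n(v,\bar u)=\sum_{k<n}P_k(v)\overline{P_k(u)},\qquad
\ka_n(v,\bar v)=\max_{\deg p<n}\frac{|p(v)|^2}{\int|p|^2w}\,.
\end{equation}
The correlation functions are $R_N(z_1,\dots,z_k)=\det[\ka_N(z_i,\bar z_j)]\prod_iw(z_i)$.

We write $B(a,r)$ for an open disc and $B_r=B(0,r)$. The Riesz measure of a subharmonic function $\psi$ is $\pi^{-1}\partial\db\psi$. With this normalization $U^\sigma(z)=\int\log|z-y|^2d\sigma(y)$ has Riesz measure $\sigma$. We use two standard facts about subharmonic functions on $\C$ \cite{Hor}.
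\begin{itemize}
\item[(S1)] A sequence that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $\Lloc$ to a subharmonic function. If $u_N\to u$ in $\Lloc$, then the $u_N$ are locally uniformly bounded above, $\limsup u_N\le u$ everywhere, and the Riesz measures converge vaguely.
\item[(S2)] If $u\le c\log|z|+O(1)$ at infinity, then $u\le\max_{|y|\le1}u(y)+c\log_+|z|$.
\end{itemize}

The \emph{envelope} $\Qh$ is the largest subharmonic function with $\Qh\le Q$ almost everywhere and $\Qh\le2\log|z|+O(1)$ at infinity. To see that it exists, note that $2\log(1+|z|)-C_0$ is a competitor. The maxima of the competitors on the unit disc are bounded. Otherwise, subtracting the maxima and using (S1) and (S2), we would find competitors tending to $+\infty$ locally in measure, although $Q$ is finite on a set of positive area. The upper semicontinuous regularization of the supremum agrees almost everywhere with the supremum of countably many competitors, so it is a competitor itself.

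The Riesz measure $\mu$ of $\Qh$ is a probability measure. For continuous $Q$ it is the usual equilibrium measure, and its support, the droplet, lies in $\{Q=\Qh\}$ \cite{HM}.

A function whose Laplacian is a measure has a Taylor expansion of second order in the mean at almost every point \cite{CZ,ABC}. For $\Qh$ this says that for almost every $z$ there are a complex polynomial $g=g_z$ of degree at most two and a real number $d(z)$ such that
\begin{equation}\label{taylor}
\lim_{r\to0}\ r^{-4}\int_{|y|<r}\Big|\Qh(z+y)-2\re g(z+y)-\pi d(z)|y|^2\Big|\,d^2y=0 .
\end{equation}
Taking means over small discs gives $2\re g(z)=\Qh(z)$. Taking the Laplacian shows that $d$ is the density of the absolutely continuous part of $\mu$.

We call $z$ \emph{regular} if \eqref{taylor} holds, $Q(z)=\Qh(z)$, and the set $\{Q=\Qh\}$ has Lebesgue density one at $z$. Almost every point is either regular or satisfies $Q(z)>\Qh(z)$. We put
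\begin{equation}
\rho(z)=d(z)\ \text{ at regular points},\qquad\rho(z)=0\ \text{ elsewhere}.
\end{equation}

\head{Theorem 1} Let $Q$ be measurable, finite on a set of positive area, and subject to \eqref{growth}.

(i) $N^{-1}R_N(z)\to\rho(z)$ for almost every $z\in\C$.

(ii) Let $z$ be a regular point with $\rho(z)>0$. Put $s=\sqrt{\pi\rho(z)N}$, $v=z+\xi/s$ and $u=z+\eta/s$. Then, locally uniformly in $\xi$ and $\eta$,
\begin{equation}\label{univ}
\lim_{N\to\infty}\ s^{-2}\,e^{-Ng(v)-N\overline{g(u)}}\,\ka_{N+L}(v,\bar u)=\frac1\pi\,e^{\xi\bar\eta}.
\end{equation}
The correlation functions of the points $s(z_i-z)$ converge in $\Lloc$ to
$\det\big[\pi^{-1}e^{\xi_i\bar\xi_j}\big]\prod_ie^{-|\xi_i|^2}$. These points converge to the Ginibre process in total variation on every bounded set.

\medskip
A few remarks are in order. The set $\{\rho>0\}$ may have empty interior, and $Q$ may be discontinuous at each of its points. The total mass $\int\rho$ can be smaller than one. We show in Section \ref{appl} what happens to the remaining eigenvalues when $Q$ is continuous. Finally, an exceptional null set cannot be avoided: already in the Ginibre ensemble the limit is different on the edge.

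\subsection{Convergence of reproducing kernels}

We first prove a statement about arbitrary sequences of weights, which is used again in Section \ref{crit}. It rests on two lemmas. The first is the one-dimensional case of a theorem of Demailly and Koll\'ar \cite{DK}.

\head{Lemma 1} Let $\psi_N\to\varphi$ in $\Lloc$, all functions being subharmonic. Let $Z$ be the discrete set where the Riesz measure of $\varphi$ has an atom of mass at least one. Then $e^{-\psi_N}\to e^{-\varphi}$ in $\Lloc(\C\setminus Z)$.

\head{Proof} Let $a\notin Z$. Choose $m<1$ and a disc $B$ centred at $a$, of diameter at most one, whose closure has Riesz mass less than $m$. For large $N$ the Riesz measure $\sigma_N$ of $\psi_N$ on $B$ has mass at most $m$. The function $\psi_N-U^{\sigma_N}$ is harmonic in $B$ and bounded in $L^1(B)$, so it is uniformly bounded near $a$. If $\sigma_N\ne0$ and $1<p<1/m$, Jensen's inequality gives
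\[
e^{-pU^{\sigma_N}(X)}\le\frac1{\sigma_N(B)}\int|X-Y|^{-2pm}d\sigma_N(Y),\qquad X\in B .
\]
Hence $e^{-\psi_N}$ is bounded in $L^p$ near $a$. It converges in measure, and therefore in $L^1$ near $a$.\done

Put $\omega(X)=(1+|X|^2)\log^2(2+|X|)$.

\head{Lemma 2} Let $\psi$ be subharmonic on $\C$ with $\partial\db\psi\ge c>0$ on $B_{R_0}$. If the right hand side below is finite, the equation $\db u=b$ has a solution with
\begin{equation}\label{dbar}
\int|u|^2e^{-\psi}\le C\int|b|^2\,\omega\,e^{-\psi},
\end{equation}
where $C$ depends only on $c$ and $R_0$.

\head{Proof} Assume first that $\psi$ is smooth, and let $\|\cdot\|$ be the norm of $L^2(e^{-\psi})$. For $\alpha\in C_c^\infty$ put $\vartheta\alpha=-e^{\psi}\partial(e^{-\psi}\alpha)$ and $f=|\alpha|e^{-\psi/2}$. Integration by parts gives
\[
\|\vartheta\alpha\|^2=\|\db\alpha\|^2+\int f^2\,\partial\db\psi .
\]
From $\db(f^2)=(\bar\alpha\,\db\alpha-\alpha\,\overline{\vartheta\alpha})e^{-\psi}$ we get $|\nabla f|\le(|\db\alpha|+|\vartheta\alpha|)e^{-\psi/2}$. Therefore
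\[
\int|\nabla f|^2+c\int_{B_{R_0}}f^2\le5\,\|\vartheta\alpha\|^2 .
\]
The left hand side bounds a constant multiple of $\int f^2/\omega$. On a fixed disc this is the Poincar\'e inequality. Outside the disc it follows, after a cut-off, from Hardy's inequality $\int_0^\infty f^2t^{-2}dt\le4\int_0^\infty(\partial_tf)^2dt$ in the variable $t=\log|X|$. By the Cauchy--Schwarz inequality,
\[
\Big|\int b\,\bar\alpha\,e^{-\psi}\Big|^2\le C\,\|\vartheta\alpha\|^2\int|b|^2\omega\,e^{-\psi}.
\]
The Riesz representation theorem now gives $u$ satisfying \eqref{dbar} and $\int u\,\overline{\vartheta\alpha}\,e^{-\psi}=\int b\,\bar\alpha\,e^{-\psi}$ for all $\alpha$. This is the equation $\db u=b$.

A general $\psi$ is the decreasing limit of its radial mollifications, which satisfy the hypothesis on $B_{R_0/2}$. A weak limit of the corresponding solutions satisfies \eqref{dbar}.\done

For subharmonic $\varphi$ let $A^2_\varphi$ be the space of entire functions in $L^2(e^{-\varphi})$, and let $K_\varphi(X,\bar Y)$ be its reproducing kernel, the Bergman kernel. For $\varphi=\pi d|X|^2$ with $d\ge0$ we have $K_\varphi=d\,e^{\pi dX\bar Y}$.

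\head{Proposition} Let $\ka^{(N)}$ be the kernel of the polynomials of degree less than $n$, where $n\ge N$, for a weight $w_N$. Let $\varphi_N$ be subharmonic with $\varphi_N\le2N\log|X|+O(1)$ at infinity, and let $g_N$ be entire. Assume that
\begin{itemize}
\item[(a)] $w_N\le e^{-\varphi_N}$ almost everywhere, and $w_Ne^{\varphi_N}\to1$ locally in measure;
\item[(b)] $\psi_N=\varphi_N-2\re g_N$ converges in $\Lloc$ to a subharmonic function $\varphi$ whose Riesz measure $\nu$ has no atoms;
\item[(c)] $k_N(X,\bar Y)=e^{-g_N(X)-\overline{g_N(Y)}}\ka^{(N)}(X,\bar Y)$ is locally uniformly bounded.
\end{itemize}
Then $k_N\to K_\varphi$ locally uniformly, and $m_N=w_Ne^{2\re g_N}\to e^{-\varphi}$ in $\Lloc$.

\head{Proof} The statement on $m_N$ follows from (a) and Lemma 1. The function $k_N$ is the reproducing kernel in $L^2(m_N)$ of the space ${\cal P}_N=\{e^{-g_N}p:\deg p<n\}$. An entire function in $L^2(e^{-\varphi_N})$ is a polynomial of degree less than $N$, by the growth of $\varphi_N$. Thus
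\begin{equation}\label{incl}
A^2_{\psi_N}\subset{\cal P}_N,\qquad m_N\le e^{-\psi_N}.
\end{equation}
A kernel that is holomorphic in $X$ and $\bar Y$ is determined by its diagonal. By (c) and Montel's theorem it is therefore enough to prove convergence at each diagonal point $X_0$.

\emph{Upper bound.} Let $F_N\in{\cal P}_N$ be unit vectors with $|F_N(X_0)|^2=k_N(X_0,\bar X_0)$. By (c), every subsequence has a further subsequence converging locally uniformly to an entire function $F$. Since $m_N\to e^{-\varphi}$ in $\Lloc$, we have $\int|F|^2e^{-\varphi}\le1$. Hence $\limsup k_N(X_0,\bar X_0)\le K_\varphi(X_0,\bar X_0)$.

\emph{Lower bound.} If $\nu=0$, then $A^2_\varphi=\{0\}$ and there is nothing to prove. Otherwise choose $R_0>|X_0|$ and $m$ with $0<m<\nu(B_{R_0})$. For large $N$ the Riesz measure of $\psi_N$ dominates a measure $\sigma_N$ of mass $m$ on $B_{R_0}$. Let $\sigma$ be the uniform measure of mass $m$ on that disc, and put
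\[
\tilde\psi_N=\psi_N-U^{\sigma_N}+U^{\sigma}.
\]
This function is subharmonic, and its Riesz measure dominates $\sigma$. Lemma 2 therefore applies to it with a constant independent of $N$. Moreover $|\tilde\psi_N-\psi_N|\le C$ outside $B_{2R_0}$.

Take $f\in A^2_\varphi$ and $R>3R_0+2$, and put $\tau_R=\int_{|X|>R}|f|^2e^{-\varphi}$. In what follows the constants do not depend on $R$ or $N$. Let $\chi$ be equal to $1$ on $B_R$, to $2-\log|X|/\log R$ for $R\le|X|\le R^2$, and to $0$ beyond. Then $|\nabla\chi|^2\omega\le C$. Lemmas 2 and 1 give solutions of $\db u_N=f\db\chi$ with
\[
\int_{|X|>2R_0}|u_N|^2e^{-\psi_N}\le C\int_{R<|X|<R^2}|f|^2e^{-\psi_N}\le C\tau_R+o(1).
\]
The function $u_N$ is holomorphic in $B_R$, and $\psi_N\le C$ on $B_{3R_0}$. Cauchy's formula, averaged over the annulus $2R_0<|X|<3R_0$, gives $|u_N|^2\le C\tau_R+o(1)$ on $B_{2R_0}$. Since $\int_{B_{2R_0}}e^{-\psi_N}$ is bounded, we obtain $\int_\C|u_N|^2e^{-\psi_N}\le C\tau_R+o(1)$.

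By \eqref{incl} the entire function $F_N=\chi f-u_N$ lies in ${\cal P}_N$, and
\[
\|F_N\|_{L^2(m_N)}\le\|f\|_{A^2_\varphi}+C\sqrt{\tau_R}+o(1),\qquad
|F_N(X_0)-f(X_0)|\le C\sqrt{\tau_R}+o(1).
\]
We let $N\to\infty$, then $R\to\infty$, and finally optimize over $f$. This gives $\liminf k_N(X_0,\bar X_0)\ge K_\varphi(X_0,\bar X_0)$.\done

Under these hypotheses the correlation functions $\det[k_N(X_i,\bar X_j)]\prod_im_N(X_i)$ converge in $\Lloc$. By Hadamard's inequality the integral of the $k$-point function over $B_R^k$ is at most $C_R^k$. The inclusion--exclusion series for the law of the points in $B_R$ then converges term by term. So the point process converges in total variation on bounded sets.

\subsection{Proof of Theorem 1}

The proof has three steps.

\emph{Step 1: a bound on the macroscopic scale.} The function $u_N=N^{-1}\log\ka_n(z,\bar z)$ is subharmonic and grows like $2(n-1)N^{-1}\log|z|$. Since $\int e^{N(u_N-Q)}=n$, the set $\{u_N>Q+\delta\}$ has area at most $ne^{-N\delta}$ for each $\delta>0$. The argument used for the existence of $\Qh$ shows that the $u_N$ are locally uniformly bounded above. Every $\Lloc$ limit of them is at most $Q$ almost everywhere, and by (S2) it is a competitor in the definition of $\Qh$. By (S1),
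\begin{equation}\label{macro}
\sup_{|z|\le R}\ka_n(z,\bar z)\le e^{C_RN},\qquad\limsup_{N\to\infty}u_N(z)\le\Qh(z)\ \text{ for all }z .
\end{equation}
In particular $R_N(z)\to0$ wherever $Q(z)>\Qh(z)$.

\emph{Step 2: a bound on the microscopic scale.} Let $z$ be regular, and put $A=\pi\rho(z)+1$ and
\[
E=\{y:\ Q(z+y)\le2\re g(z+y)+A|y|^2\}.
\]
This set has density one at the origin. Indeed, $Q=\Qh$ on a set of density one, and Markov's inequality applied to \eqref{taylor} on dyadic annuli gives the bound for $\Qh$. Fix $\delta>0$ such that $B_r\setminus E$ has area at most $\pi r^2/32$ for all $r\le\delta$.

Let $p$ have degree less than $n$ and $\int|p|^2w=1$. Define
\[
F(X)=N^{-1/2}\,(p\,e^{-Ng})(z+X/\sqrt N),\qquad M(R)=\max_{|X|\le R}\log_+|F(X)|^2 .
\]
By the definition of $E$,
\begin{equation}\label{l2}
\int_{\sqrt NE}|F|^2e^{-A|X|^2}d^2X\le1 .
\end{equation}
Let $1\le R\le\delta\sqrt N/2$ and $|X_0|\le R$. The subharmonic function $\log_+|F|^2$ is bounded at $X_0$ by its mean over $B(X_0,R)$. On the part of this disc in $\sqrt NE$ we use $\log_+|F|^2\le4AR^2+|F|^2e^{-A|X|^2}$ and \eqref{l2}. The remaining part has area at most $\pi R^2/8$, and there we use the bound $M(2R)$. The result is $M(R)\le4AR^2+1+\frac18M(2R)$, so that
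\begin{equation}\label{iter}
\frac{M(R)}{R^2}\le4A+1+\frac12\,\frac{M(2R)}{(2R)^2}\,.
\end{equation}
For $\delta\sqrt N/2<R\le\delta\sqrt N$ the bound \eqref{macro} gives $M(R)\le CN\le4C\delta^{-2}R^2$. Iterating \eqref{iter} downwards from this range yields
\begin{equation}\label{micro}
M(R)\le\max\big(8A+2,\ 4C\delta^{-2}\big)\,R^2,\qquad1\le R\le\delta\sqrt N,
\end{equation}
uniformly in $N$ and $p$.

\emph{Step 3: the limit.} At a regular point $z$ we apply the Proposition with $v=z+X/\sqrt N$ and
\[
w_N(X)=e^{-NQ(v)},\qquad\varphi_N(X)=N\Qh(v),\qquad g_N(X)=Ng(v).
\]
The kernel $\ka^{(N)}$ is $N^{-1}\ka_n$ in the new variable. Hypothesis (a) holds because $\{Q=\Qh\}$ has density one at $z$. Hypothesis (b), with $\varphi=\pi\rho(z)|X|^2$, is \eqref{taylor}. Hypothesis (c) follows from \eqref{micro}, \eqref{extr} and the Cauchy--Schwarz inequality. Hence
\[
k_N(X,\bar Y)\to\rho(z)\,e^{\pi\rho(z)X\bar Y}.
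\]
Since $Q(z)=2\re g(z)$, for $n=N$ we have $k_N(0,0)=R_N(z)/N$. Together with Step 1 this proves (i). If $\rho(z)>0$, the substitution $\xi=\sqrt{\pi\rho(z)}\,X$ gives (ii).\done

\section{Applications}\label{appl}

We start with characteristic polynomials. The theorem of \cite{AV}, for equally many factors of each kind, states that
\begin{equation}\label{AV}
\Big\langle\prod_{i=1}^L\det[v_i-J]\det[\bar u_i-J^\dagger]\Big\rangle_N
=\frac{\prod_{k=N}^{N+L-1}h_k}{\Delta_L(v)\Delta_L(\bar u)}\ \det_{1\le i,j\le L}\big[\ka_{N+L}(v_i,\bar u_j)\big].
\end{equation}
We let the arguments form clusters around several points.

\head{Corollary 1} Let $Q$ be as in Theorem 1. Let $x_1,\dots,x_m$ be distinct regular points with $\rho(x_a)>0$, and let $g_a$ and $s_a$ be the corresponding polynomials and scales. For $1\le i\le L_a$ put $v_{ai}=x_a+\xi_{ai}/s_a$ and $u_{ai}=x_a+\eta_{ai}/s_a$, and let $L=\sum_aL_a$. Then, locally uniformly in $\xi$ and $\eta$,
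\begin{equation}\label{prod}
\frac{\big\langle\prod_{a,i}\det[v_{ai}-J]\det[\bar u_{ai}-J^\dagger]\big\rangle_N}
{C_N\prod_{a,i}e^{Ng_a(v_{ai})+N\overline{g_a(u_{ai})}}}
\ \longrightarrow\
\prod_{a=1}^m\frac{\det_{1\le i,j\le L_a}\big[e^{\xi_{ai}\bar\eta_{aj}}\big]}{\Delta_{L_a}(\xi_a)\Delta_{L_a}(\bar\eta_a)}\,,
\end{equation}
where
\[
C_N=\pi^{-L}\prod_{k=N}^{N+L-1}h_k\ \prod_as_a^{L_a(L_a+1)}\prod_{a<b}|x_a-x_b|^{-2L_aL_b}.
\]

\head{Proof} Consider the unit vector $\ka_n(\cdot,\bar v)/\ka_n(v,\bar v)^{1/2}$ in $L^2(w)$, for $v$ in the cluster at $x_a$. By \eqref{univ} and the convergence of the rescaled weights, its norm on $B(x_a,R/s_a)$ tends to one as $N\to\infty$ and then $R\to\infty$. Such vectors from different clusters are therefore asymptotically orthogonal. So the matrix in \eqref{AV}, normalized as in \eqref{univ}, converges locally uniformly to a block diagonal matrix with blocks $[\pi^{-1}e^{\xi_{ai}\bar\eta_{aj}}]$.

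The determinant is holomorphic in $\xi$ and $\bar\eta$, and it is divisible by the Vandermonde determinants of the clusters. By Cauchy's formula the quotients converge as well. Collecting the powers of $s_a$ and the factors between different clusters gives $C_N$.\done

The norms $h_k$ do not depend on the arguments, so they cancel from ratios. At coinciding arguments \eqref{prod} gives the moments
\begin{equation}
\big\langle|\det[z-J]|^{2L}\big\rangle_N\sim
\frac{(\pi\rho(z)N)^{L(L+1)/2}}{\pi^L\prod_{j=0}^{L-1}j!}\ e^{LNQ(z)}\prod_{k=N}^{N+L-1}h_k
\end{equation}
at every regular point with $\rho(z)>0$.

Next we look at the spectrum from a typical eigenvalue. In the Ginibre process the probability that a point has no neighbour within distance $\sqrt x$ is \cite{GHS}
\[
H(x)=\prod_{j=1}^\infty\Big(e^{-x}\sum_{i=0}^j\frac{x^i}{i!}\Big).
\]

\head{Corollary 2} Let $Q:\C\to\mathbb R$ be continuous and satisfy \eqref{growth}. Choose an eigenvalue uniformly at random, and let $D_N$ be the distance to its nearest neighbour. Then for every $t>0$
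\begin{equation}\label{spacing}
\lim_{N\to\infty}{\rm Prob}\big(\sqrt N\,D_N>t\big)=\int\rho(z)\,H\big(\pi\rho(z)t^2\big)\,d^2z .
\end{equation}

\head{Proof} The probability equals $\int N^{-1}R_N(z)\,q_N(z)\,d^2z$. Here $q_N(z)$ is the probability that $B(z,t/\sqrt N)$ is empty for the process conditioned to have a point at $z$, with that point removed. This process has the kernel $\ka_N(v,\bar u)-\ka_N(v,\bar z)\ka_N(z,\bar u)/\ka_N(z,\bar z)$. If $\rho(z)>0$, its rescaled limit is $\pi^{-1}(e^{\xi\bar\eta}-1)$, whose eigenfunctions on a centred disc are $\xi^j$, $j\ge1$. Thus $q_N(z)\to H(\pi\rho(z)t^2)$, and Fatou's lemma gives the lower bound in \eqref{spacing}.

For the upper bound we use that $N^{-1}R_N\,d^2z\to\mu$ weakly for continuous $Q$ \cite{HM}. Since $\mu$ is carried by $\{Q=\Qh\}$, we have $\mu=\rho\,d^2z+\mu_{\rm s}$ with $\mu_{\rm s}$ singular. Given $\eps>0$, choose a finite union $O$ of open discs with area less than $\eps$ and $\mu_{\rm s}(O^c)<\eps$. Eigenvalues in $O$ with no neighbour within $t/\sqrt N$ are the centres of disjoint discs of radius $t/(2\sqrt N)$. There are at most $4N(\eps+o(1))/(\pi t^2)$ of them. On the complement,
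\[
\limsup\int_{O^c}\frac{R_N}N\le\int_{O^c}\rho+\eps,\qquad
\liminf\int_{O^c}\frac{R_N}N(1-q_N)\ge\int_{O^c}\rho\,\big(1-H(\pi\rho t^2)\big).
\]
Subtracting and letting $\eps\to0$ finishes the proof.\done

So the limit law of $\sqrt ND_N$ exists for every such potential. It is a mixture of rescaled Ginibre laws together with an atom of mass $\mu_{\rm s}(\C)$ at zero. Up to $o(N)$ exceptions, an eigenvalue either has Ginibre statistics around it or has a neighbour at distance $o(N^{-1/2})$.

\section{A necessary and sufficient condition}\label{crit}

We now allow arbitrary centres $x_N$ and scales $r_N>0$, and the potential may depend on $N$. We assume that
\begin{equation}\label{interior}
\text{for each }R,\qquad Q=\Qh\ \text{ almost everywhere on }B(x_N,Rr_N)\ \text{ for large }N .
\end{equation}
For a fixed potential this holds if $r_N\to0$ and $x_N$ stays in a compact subset of an open set where $Q=\Qh$. Let ${\cal X}_N$ be the process of the points $(z_i-x_N)/r_N$, and let
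\[
\nu_N(B)=N\mu(x_N+r_NB)
\]
be the blow-up of $\mu$.

\head{Theorem 2} For each $N$ let $Q$ be as in Theorem 1, and assume \eqref{interior}.

(i) Suppose that $\nu_N$ converges vaguely to a measure $\nu$ without atoms, and let $\varphi$ be subharmonic with Riesz measure $\nu$. Then ${\cal X}_N$ converges, in total variation on bounded sets, to the process with correlation functions $\det[K_\varphi(X_i,\bar X_j)]\prod_ie^{-\varphi(X_i)}$. Unless this process is empty, it determines $\nu$.

(ii) ${\cal X}_N$ converges in law to the Ginibre process of density $1/\pi$ if and only if $\nu_N\to d^2X/\pi$ vaguely.

\medskip
No compactness of the $\nu_N$ is assumed in (ii). It will follow from the next lemma, which says that mass forces eigenvalues. We put $w_N(X)=e^{-NQ(x_N+r_NX)}$ and $\varphi_N(X)=N\Qh(x_N+r_NX)$, so that $\varphi_N$ has Riesz measure $\nu_N$.

\head{Lemma 3} Suppose that $w_N=e^{-\varphi_N}$ almost everywhere on a disc $B(a,r)$. Choose coordinates in which this disc is $B_1$, and suppose that the restriction $\sigma$ of $\nu_N$ to it has mass $m\ge1+\eps$. Then there is a holomorphic function $G$ on $B_1$ with $G(0)=1$ such that the mean number of points in $B(a,3r)$ is at least
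\begin{equation}\label{forces}
\frac I{I+C_\eps4^{-m}}\,,\qquad\text{where}\quad I=\int_{B_1}|G|^2e^{-U^\sigma}\ \ge\ \pi4^{-m}.
\end{equation}
The constant $C_\eps$ depends only on $\eps$.

\head{Proof} The function $\psi=\varphi_N-U^\sigma$ is subharmonic on $\C$ and harmonic on $B_1$. After multiplying the weight by a constant we can write $\psi=2\re h$ on $B_1$, with $h$ holomorphic and $h(0)=0$. Fix a smooth $\chi$ with compact support in $B_1$ and equal to one near $0$. Lemma 2, applied to $\psi+\eps\log(1+|X|^2)$, gives $u$ with
\[
\db u=X^{-1}e^h\,\db\chi,\qquad\int|u|^2e^{-\psi}(1+|X|^2)^{-\eps}\le C_\eps .
\]
The function $f=\chi e^h-Xu$ is entire, and $f(0)=1$. For $|X|\ge3$ we have
\[
(1+|X|^2)^{1+\eps}e^{-U^\sigma(X)}\le(1+|X|^2)^{1+\eps}(|X|-1)^{-2m}\le10^{1+\eps}\,4^{-m}.
\]
Hence $\int_{|X|>3}|f|^2e^{-\varphi_N}\le C_\eps4^{-m}$ with a larger constant. In particular $f$ is a polynomial of degree less than $N$.

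Put $G=fe^{-h}$. Then $\int_{B_1}|f|^2w_N=I$, and $I\ge\pi4^{-m}$ because $U^\sigma\le m\log4$ on $B_1$. By \eqref{extr} the mean number of points in $B_3$ is at least $\int_{B_3}|f|^2w_N\big/\int_\C|f|^2w_N$, which gives \eqref{forces}.\done

\head{Proof of Theorem 2} We begin with an observation that holds for any vague limit $\nu$ of the $\nu_N$, with or without atoms. Let $\varphi$ have Riesz measure $\nu$, and let $B$ be a disc with $\nu(\partial B)=0$. On $B$ the difference $\varphi_N-\varphi$ is the sum of a harmonic function and the potential of $(\nu_N-\nu)|_B$. This potential tends to zero in $L^1(B)$. The harmonic function is approximated on smaller discs by real parts of polynomials. A diagonal argument gives polynomials $g_N$ with
\[
\psi_N=\varphi_N-2\re g_N\to\varphi\quad\text{in }\Lloc .
\]
By \eqref{interior} and (S1), the weights $m_N$ equal $e^{-\psi_N}$ on each fixed disc for large $N$, and they are uniformly bounded below there. The mean value inequality then shows that the kernels $k_N$ are locally uniformly bounded.

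(i) The convergence now follows from the Proposition. The one- and two-point functions of the limit determine
\[
R(X)R(Y)-R(X,Y)=|K_\varphi(X,\bar Y)|^2e^{-\varphi(X)-\varphi(Y)}.
\]
If $K_\varphi\not\equiv0$, fix a generic $Y$ and apply $\pi^{-1}\partial\db$ in $X$ to the logarithm. We obtain the counting measure of the zeros of $K_\varphi(\cdot,\bar Y)$ minus $\nu$. This determines the atomless measure $\nu$.

(ii) Sufficiency is the case $\varphi=|X|^2$ of (i). Suppose conversely that ${\cal X}_N$ converges in law to the Ginibre process. The number of points of ${\cal X}_N$ in a bounded set is a sum of independent Bernoulli variables \cite{HKPV}. Tightness therefore bounds its mean and then all its moments. So the one- and two-point functions converge vaguely. In particular the mean number of points in $B(a,3r)$ tends to $9r^2$.

Fix $r$ with $9r^2<\pi/(\pi+C_1)$, where $C_1$ is the constant of Lemma 3 for $\eps=1$. That lemma shows that, for each $a$, we have $\nu_N(B(a,r))<2$ for large $N$. Thus the $\nu_N$ are locally bounded. It remains to identify an arbitrary subsequential limit $\nu$.

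We choose $\varphi$ and $g_N$ as above and pass to a subsequence along which $k_N\to k$ locally uniformly. Lemma 1, applied away from the discrete set $Z$, gives
\[
|k(X,\bar Y)|^2e^{-\varphi(X)-\varphi(Y)}=\pi^{-2}e^{-|X-Y|^2}\quad\text{almost everywhere}.
\]
For a generic $Y$ we conclude that $\varphi(X)=|X-Y|^2+\log|k(X,\bar Y)|^2+{\rm const}$. Hence $\nu$ is the sum of $d^2X/\pi$ and the counting measure of the zeros of $k(\cdot,\bar Y)$.

Suppose that there is such a zero $a$. Then $\nu(B(a,r))\ge1+r^2$, so Lemma 3 applies to $B(a,r)$ for large $N$, with $\eps=r^2/2$ and $m<2$. We claim that its integrals $I_N$ tend to infinity. If not, the functions $G_N$ are bounded in $L^2(B_1)$ along a subsequence. We may assume that they converge locally uniformly to some $G$ with $G(0)=1$, and that the measures $\sigma_N$ converge to some $\sigma$. Fatou's lemma gives $\int_{B_1}|G|^2e^{-U^\sigma}<\infty$. But $\sigma$ has an atom of mass at least one at the origin, so $e^{-U^\sigma}\ge c|X|^{-2}$ on $B_1$. This is impossible, and the claim follows.

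By \eqref{forces} the mean number of points in $B(a,3r)$ is now at least $1-o(1)$, whereas it tends to $9r^2<1$. So there are no zeros, and $\nu=d^2X/\pi$.\done

\section{Explicit examples}\label{ex}

\subsection{The Ginibre ensemble on a measurable set}

Let $D$ be any measurable set of positive area. Put $Q=|z|^2$ on $D$ and $Q=+\infty$ elsewhere. This is the Ginibre ensemble conditioned to have all its eigenvalues in $D$.

The function equal to $|z|^2$ on $B_1$ and to $1+\log|z|^2$ outside is a competitor for $\Qh$. Hence $Q=\Qh=|z|^2$ almost everywhere on $D\cap B_1$. At a regular point that is also a density point of this set, the Taylor polynomial in \eqref{taylor} must be $|z+y|^2$. So $\rho=1/\pi$ almost everywhere on $D\cap B_1$. By Theorem 1 the conditioning changes neither the limiting density nor the local statistics at almost every point of $D\cap B_1$, even when $D$ contains no disc.

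\subsection{Singular equilibrium measures}

Let $\mu$ be a probability measure with compact support in $B_2$ and a continuous potential. Put
\begin{equation}\label{prescribe}
Q=U^\mu+(|z|^2-4)_+^2 .
\end{equation}
Every competitor is at most $U^\mu$ on the closed disc of radius $2$, and then everywhere by the maximum principle. Thus $\Qh=U^\mu$, the equilibrium measure is $\mu$, and Theorem 2 applies throughout $B_2$.

Our first example is length measure on $[0,1]$. At an interior point of the interval, with $r_N=1/N$, the blow-up is length measure on the real axis, and $\varphi=2\pi|\im X|$. By the Paley--Wiener theorem $A^2_\varphi$ consists of Fourier integrals over $|t|<\pi$. Since $\int e^{-2ty-2\pi|y|}dy=\pi/(\pi^2-t^2)$, the limiting kernel is
\begin{equation}
K_\varphi(X,\bar Y)=\frac12\int_{-\pi}^{\pi}\Big(1-\frac{t^2}{\pi^2}\Big)e^{it(X-\bar Y)}dt .
\end{equation}
It has the form of the kernel at weak non-hermiticity \cite{FKS}, with a parabola in place of the Gaussian. By Theorem 2 the same limit occurs whenever \eqref{interior} holds and the blow-up is this line measure.

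The second example shows that H\"older continuity of the gradient does not imply universality.

\head{Corollary 3} For every $0<\alpha<1$ there is a potential $Q\in C^{1,\alpha}_{\rm loc}(\C)$ satisfying \eqref{growth}, whose droplet is a square, with the following property. For no centres $x_N$ in the droplet and no scales $r_N\to0$ does ${\cal X}_N$ converge to the Ginibre process, even along a subsequence.

\head{Proof} Choose positive numbers $p_1,\dots,p_4$ with sum one, not all equal, and all at most $2^{-1-\alpha}$. Define $\mu$ on $[0,1]^2$ by dividing the mass of each dyadic square among its four children in these proportions. Then $\mu(B(z,r))\le Cr^{1+\alpha}$, so $\nabla U^\mu$ is H\"older continuous with exponent $\alpha$. Take $Q$ from \eqref{prescribe}.

Each $x_N$ lies in a dyadic square of the droplet with side between $r_N/2$ and $r_N$. If $\nu_N$ converged to $d^2X/\pi$ along a subsequence, the mass ratios of the four children would tend to one. These ratios are fixed and not all equal to one. The claim follows from Theorem 2(ii), whose proof applies to subsequences without change.\done

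The last example shows that absolute continuity is not necessary either. In the same construction, give the two left children at generation $j$ the proportion $(1+\eps_j)/4$ each and the two right children $(1-\eps_j)/4$ each, where $\eps_j=1/(2\sqrt j)$. Since $\sum\eps_j^2=\infty$, the measure $\mu$ is singular by Kakutani's theorem.

Let $\ell=\lceil5\log j\rceil$. By the Borel--Cantelli lemma, for $\mu$-almost every $z$ and all large $j$, neither coordinate of $z$ has $\ell$ equal binary digits ending at place $j$. Then $B(z,2^{-j})$ lies in a single square of generation $j-\ell$. For fixed $k$, its subsquares of generation $j+k$ have equal masses up to factors $\exp O((\ell+k)/\sqrt j)$, which tend to one. If we define $r_N$ by $N\mu(B(z,r_N))=1$, it follows that $\nu_N\to d^2X/\pi$. So Ginibre statistics hold at $\mu$-almost every point, on a scale that depends on the point, although $\rho=0$ almost everywhere.

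\section{Conclusions}

We have shown that universality at strong non-hermiticity needs no regularity of the potential. For every measurable confining potential the spectral density converges almost everywhere. At almost every point where the limit is positive, the kernel and the products with equally many characteristic polynomials and conjugates are those of the Ginibre ensemble. For continuous potentials this accounts, up to $o(N)$ exceptions, for all eigenvalues whose spacing is of order $N^{-1/2}$.

On open sets where the potential equals its envelope we found a necessary and sufficient condition. The Ginibre process appears exactly when the blow-ups of the equilibrium measure are uniform. Any other atomless blow-up with a non-empty limit gives a different process. The examples show that $C^{1,\alpha}$ regularity is not sufficient and that absolute continuity of the equilibrium measure is not necessary.

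Several questions are not answered here. We obtain no rate of convergence, and we do not treat products with unequal numbers of factors. For the singular part of the equilibrium measure we describe the local limit only under \eqref{interior}, which excludes hard walls. It would also be interesting to extend Theorem 1 to several complex variables, the setting of \cite{Ber}. Our lower bound moves part of the Riesz measure inside a disc, and this step is specific to the plane.

\end{document}
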